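# Covering What Cannot Be Measured: Exact Regret Exponents for Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a coverage task often serve locations at which they cannot measure the unknown density, because their sensors have a short reach or because those locations are unsafe. We determine what this costs. For a class of stationary kernels that includes the Matérn, rational quadratic and squared exponential kernels, we show that the minimax regret of a freely roaming team is $T^{\alpha+o(1)}$, and we compute $\alpha$ by solving a free boundary problem in the complex plane. With short reach there is a phase transition: $\alpha=2/3$ up to a critical reach, beyond which it passes through every value in $(1/2,2/3)$. At a safety boundary every exponent in $(1/2,1)$ occurs. For the squared exponential kernel the regret is $\sqrt T\exp((c+o(1))\log T/\log\log T)$, and we identify $c$. For analytic kernels, a survey of the right length followed by optimistic coverage attains these rates.

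## 1 Introduction

In multi-agent coverage control, a team chooses posts so that the disks around them capture as much of an unknown density as possible. The algorithm MaCOpt of Prajapat, Turchetta, Zeilinger and Krause [1] achieves sublinear regret by relying on one capability: an agent can measure the density at any point that it covers. Those authors observe that a baseline which measures only at the disk centers stalls. In their safe setting, they count only locations that the agents can reach.

This capability is often missing. An aerial base station may serve a wider area than its sensor sees, and a drone at the edge of a storm watches ground that it cannot fly over. We therefore ask: *what does it cost to cover locations that one cannot measure?*

The question raises three difficulties. (*i*) The density must be *extrapolated*, which amplifies noise. (*ii*) An agent can *buy data* by leaving a good post, so the accuracy of the data depends on the regret that we want to compute. (*iii*) A lower bound must hide a perturbation from *all agents at once*, and analytic perturbations cannot be localized.

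We make three contributions. **Firstly**, we find the exact minimax exponent, both for short reach and at a safety boundary. It does not depend on the dimension or the number of agents, and it depends on the kernel through a single length. **Secondly**, we show that for analytic kernels it is attained by SurveyMaC, which runs MaCOpt after an initial survey. **Finally**, for the squared exponential kernel we find the second-order term with its constant. To our knowledge, no regret rates were known for either setting.

## 2 Problem Statement

**Coverage control.** We use the objective of [1] on a continuous domain. There are $N$ agents in $\mathbb R^d$, with $d\ge2$. An agent at post $x$ covers the closed ball $D(x)$ of radius $r$. The region of interest $V$ is compact and contains the ball of radius $5Nr$ about the origin. A tuple $X$ of posts has coverage
$$F(X;\rho)=\frac1{|V|}\int_{V\cap\bigcup_iD(x^i)}\rho(v)\,dv .$$
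Let $V_s=\{v:\operatorname{dist}(v,V)\le s\}$. Posts lie in $\Sigma\cap V_{r+M}$, where $\Sigma$ is a known safe set and $M\in[r,\infty]$ is the roaming distance.

**Limited measurements.** In each round, each agent takes a post $x$ and chooses a point $v\in\Sigma$ with $|v-x|\le a$. It observes $\rho(v)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Observations are shared. We study two settings.

| Setting | Safe set $\Sigma$ | Reach | $K$ | $L$ | $A$ |
|---|---|---|---|---|---|
| (R) short reach | $\mathbb R^d$ | $0<a<r$ | $[-a,a]$ | $\mathbb R$ | $\operatorname{arcosh}(r/a)$ |
| (S) safety boundary | $\{v_1\ge0\}$ | $a=r$ | $[0,r]$ | $[0,\infty)$ | $\operatorname{arcosh}3$ |

The last three columns fix notation. On a suitably oriented line through a post, $K$ can be measured from that post and $L$ is safe to visit.

**Unknown density.** We assume $\rho\ge0$ and $\|\rho\|_k\le B$ in the reproducing kernel Hilbert space (RKHS) of
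$$k(v,v')=\int e^{i\omega\cdot(v-v')}\hat k(\omega)\,d\omega .$$
Here $\hat k$ is an even probability density that is bounded away from zero on compact sets. We require the limit
$$\ell=\lim_{|\omega|\to\infty}\frac{-\log\hat k(\omega)}{2|\omega|}\in[0,\infty]$$
to exist, and call it the *width* of the kernel.

**Regret.** The one-round regret $\operatorname{reg}(X;\rho)$ may be either of
$$\max_{X'}F(X';\rho)-F(X;\rho),\qquad \sum_{i=1}^N\Big[\max_xF\big((X^{1:i-1},x);\rho\big)-F(X^{1:i};\rho)\Big].$$
The first is the *exact regret*. The second is the *per-agent regret*, which is the quantity bounded in the proofs of [1]. All our results hold for both. The minimax regret is
$$R_T^\star=\inf_{\text{policies}}\ \sup_\rho\ \mathbb E\sum_{t=1}^T\operatorname{reg}(X_t;\rho).$$
Our upper bounds also apply to the $(1-1/e)$-regret [1, Lemma 2]. We claim no lower bound for that weaker notion. Throughout, $T\to\infty$ with all other parameters fixed, and constants $c,C$ do not depend on $T$.

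## 3 Background

**Gaussian processes.** Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ rounds, with measurement points $v_j$. Then
$$\sigma_t(v)=\max\Big\{f(v):\ \|f\|_k^2+\sigma^{-2}\sum\nolimits_jf(v_j)^2\le1\Big\}.\tag{1}$$
Suppose all measurements lie in a set $Z$. Let $\gamma$ be the largest value of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $NT$ points of $Z$. With probability at least $1-1/T$, we have [2, Theorem 3.11]
$$|\rho-\mu_t|\le\sqrt\beta\,\sigma_t\ \text{ everywhere, for all }t\le T,\qquad\sqrt\beta=B+\sqrt{2\gamma+2\log T}.\tag{2}$$

**Slices.** A *slice* is a function $s\mapsto f(x+se)$ with $\|f\|_k\le1$ and $|e|=1$. By the spectral representation and Cauchy–Schwarz, a slice $f$ extends analytically to the strip $\Omega=\{|\operatorname{Im}z|<\ell\}$, where
$$|f(z)|^2\le\int e^{2|\operatorname{Im}z||\omega|}\hat k(\omega)\,d\omega.\tag{3}$$

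**Potential theory.** We use three classical facts [3].

- *Maximum principle.* Let $u$ be subharmonic and bounded above on an open subset of a strip. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.
- *Riesz decomposition.* A bounded nonnegative superharmonic function $U$ on $\Omega$ that tends to zero on $\partial\Omega$ is the Green potential of $-\Delta U/2\pi$. The Green function with real pole $s$ is $G(z-s)$, where $G(z)=-\log|\tanh(\pi z/4\ell)|$.
- *Two constants.* For an interval $I$, let $\mathcal O_w(I)$ be the filled ellipse with foci at the ends of $I$ and semi-minor axis $\frac12|I|\sinh w$. Let $u$ be subharmonic near $\mathcal O_w(I)$, with $u\le u_1$ on $\mathcal O_w(I)$ and $u\le u_0\le u_1$ on $I$. Then
$$u\le u_0+(u_1-u_0)\,w'/w\quad\text{on }\mathcal O_{w'}(I),\qquad w'\le w.\tag{4}$$

In both settings, $A$ is the smallest $w$ with $[-r,r]\subset\mathcal O_w(K)$.

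## 4 SurveyMaC

**Intuition.** Measurements near good posts are free, so they eventually give accuracy $T^{-1/2}$. Measurements elsewhere cost constant regret, so a regret budget of $T^\alpha$ buys accuracy $T^{-\alpha/2}$ there. These coarse data stabilize extrapolation from the accurate data, even when they come from locations that no agent wants to cover. SurveyMaC collects them first.

> **Algorithm 1: SurveyMaC**$(n_0)$
>
> 1. Set $M'=\min\{M,\log T\}$ and $Z=\Sigma\cap V_{r+M'}$.
> 2. For $t\le n_0$, all agents go to a maximizer of $\sigma_{t-1}$ on $Z$ and measure there.
> 3. For $t>n_0$, choose posts $X_t$ in $\Sigma\cap V_r$ by maximizing $F(\cdot\,;\mu_{t-1}+\sqrt\beta\,\sigma_{t-1})$. Each agent measures at the safe point within its reach where $\sigma_{t-1}$ is largest.

For per-agent regret, the maximization in step 3 is greedy. That step is then MaCOpt with uncertainty sampling over the reachable points. For exact regret, the maximization is joint.

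## 5 Analysis

**The exponent.** Let $0<\ell<\infty$, write $K=[a_-,a_+]$, and set $\zeta(z)=e^{\pi z/\ell}$. For $b>a_+$, put $b_-=-b$ in (R). In (S), put $b_-=-\infty$ and $\zeta(b_-)=0$. Define
$$Q_b(z)=\frac{(\zeta(z)-\zeta(b_-))(\zeta(z)-\zeta(b))}{(\zeta(z)-\zeta(a_-))(\zeta(z)-\zeta(a_+))},\qquad J_b(x)=\frac1\ell\left|\int_0^x\sqrt{\max\{-Q_b(s),0\}}\,ds\right|.$$
By Lemma 1, exactly one $b$ solves the first equation below. The second equation defines the exponent:
$$\boxed{\,J_b(b)+J_b(-r)=1,\qquad\alpha=\frac1{1+J_b(b)}\,}\tag{5}$$
For $\ell=\infty$ we set $\alpha=1/2$. For $\ell=0$ we set $\alpha=2/3$ in (R) and $\alpha=1$ in (S). Our main result is the following (proof in Appendix D).

**Theorem 1.** *In both settings, if $M=\infty$ then*
$$R_T^\star=T^{\alpha+o(1)}.$$
*If $M<\infty$, then $T^{\alpha-o(1)}\le R^\star_T\le T^{\alpha+\epsilon_M+o(1)}$, where $\epsilon_M=e^{-\pi(M-r)/2\ell}$ for $0<\ell<\infty$ and $\epsilon_M=0$ otherwise. For $\ell>0$, SurveyMaC with $n_0=\lceil T^\alpha\rceil$ attains the upper bounds.*

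The proof reduces both bounds to a question in one complex variable. A function is bounded on $\Omega$, at most $T^{-\alpha/2}$ on $L$, and at most $T^{-1/2}$ on $K$. How large can it be at $-r$? The second constraint is active only beyond a free boundary point, which is $b$. Equation (5) says that the answer is $T^{\alpha-1}$, so that extrapolation errors cost as much as the survey.

The next result describes the exponent (proof in Appendix A).

**Proposition 1.** *For $0<\ell<\infty$, the exponent is continuous in the parameters and satisfies*
$$\frac12<\alpha\le\frac12+\frac{A}{2\operatorname{arsinh}(2\ell/|K|)}.$$
*In (R) there is a critical reach $a_c\in(0,r)$, with $r-a_c\le\ell/\pi$, such that $\alpha=2/3$ for $a\le a_c$ and $\alpha<2/3$ for $a>a_c$. As $a$ varies, $\alpha$ takes every value in $(1/2,2/3]$.*

*In (S), $\alpha\to1$ as $r/\ell\to\infty$. As $r/\ell$ varies, $\alpha$ takes every value in $(1/2,1)$.*

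Thus a blind rim of thickness $\ell/\pi$ already gives the worst exponent in (R), however large the disk is.

**Squared exponential kernel.** Here the exponent is $1/2$, but limited measurements still cost more than any power of $\log T$ (proof in Appendix E).

**Theorem 2.** *For a squared exponential kernel with any lengthscale, in both settings,*
$$R_T^\star=\sqrt T\,\exp\!\Big((\kappa A+o(1))\frac{\log T}{\log\log T}\Big),\qquad\kappa=\begin{cases}1,&M<\infty,\\ 1/2,&M=\infty.\end{cases}$$
*SurveyMaC with $n_0=\lceil\sqrt T\rceil$ attains this rate.*

In particular, the freedom to survey far outside $V$ halves the constant.

## 6 Examples

**Standard kernels.** Matérn kernels have $\ell=0$. Whatever their smoothness, the regret is $T^{2/3+o(1)}$ for every reach $a<r$, and $T^{1-o(1)}$ at a safety boundary. The rational quadratic kernel $(1+|v-v'|^2/4\ell^2)^{-\theta}$ has width $\ell$ for every $\theta>0$, so it realizes all the intermediate exponents.

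**The critical reach.** Write $c_x=\cosh(\pi x/\ell)$. In (R) we have $Q_b(s)=(c_s-c_b)/(c_s-c_a)$. The critical reach solves $J_r(r)=1/2$, and the substitution $c_s=(1-t)c_a+tc_r$ gives
$$J_r(r)=\frac1\pi\int_0^1\sqrt{\frac{1-t}t}\,\frac{(c_r-c_a)\,dt}{\sqrt{((1-t)c_a+tc_r)^2-1}}.\tag{6}$$
Without the $-1$ under the root, this equals $\sqrt{c_r/c_a}-1$. Restoring it increases the value by a factor of at most $\coth(\pi a/\ell)$. For $\ell=r$, these bounds give $a_c\approx0.74\,r$.

## 7 Related work

**Coverage control.** Our objective, the per-agent regret and uncertainty sampling come from [1]. Zhang, Ma and Li [4] add travel costs. Both works let agents measure anywhere in the region that they cover. Wei, McDonald and Srivastava [5] prove an $\tilde O(T^{2/3})$ upper bound for a partition-based cost, relative to a local optimum.

**Partial monitoring.** Kirschner, Lattimore and Krause [6, 7] show that linear games with finitely many actions have exponent $0$, $1/2$, $2/3$ or $1$. They also give kernelized upper bounds under observability conditions. Lattimore [8] constructs games with infinitely many outcomes that have any exponent in $(1/2,1)$. Theorem 1 shows that such exponents arise from a standard kernel in a stochastic control problem, and computes them. Counting costly informative rounds, as in Lemma 4, is the usual lower bound technique in this area [9].

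**Kernel methods.** When the reward itself is observed, the rational quadratic and squared exponential kernels both give $\tilde O(\sqrt T)$ regret [10, 11]. Hübotter et al. [12] study Gaussian process inference outside the sampling region. Our bound on $\gamma$ follows the projection idea of [13].

**Analytic continuation.** Power laws for extrapolation from data of a *single* accuracy are classical; see Demanet and Townsend [14] and Trefethen [15], and [16] for entire functions. Our problem has two accuracies, one of which is set by the regret, and this produces the free boundary. Replacing a potential by a product with suitably placed zeros, as in Lemma 5, is a standard device [17].

## 8 Conclusion

We determined the minimax regret exponent of coverage control when part of the covered region cannot be measured. It depends only on the reach, the coverage radius and the width of the kernel. For a bounded roaming distance and $0<\ell<\infty$, our bounds on the exponent differ by an exponentially small amount, and the exact value remains open. We did not track the dependence of constants on $N$, and we took the safe set to be known, with a flat boundary. Curved and unknown boundaries are natural next cases.

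# Appendix

## A The exponent and its potential

In this section $0<\ell<\infty$. On the real line, $Q_b$ is negative exactly on the two *gaps* $(b_-,a_-)$ and $(a_+,b)$.

**Lemma 1.** *The first equation in (5) has a unique solution $b>a_+$, which depends continuously on the parameters.*

*Proof.* In (R), $-Q_b(s)=(c_b-c_s)/(c_s-c_a)$. In (S), writing $\zeta=\zeta(s)$,
$$-Q_b(s)=\frac{\zeta}{\zeta-1}\cdot\frac{\zeta(b)-\zeta}{\zeta-\zeta(r)}.$$
In both cases $\max\{-Q_b,0\}$ is nondecreasing in $b$, and strictly increasing on the right gap. Hence $J_b(b)+J_b(-r)$ is strictly increasing in $b$. It is jointly continuous in $b$ and the parameters, since the integrands have only inverse square root singularities.

By convexity of $\cosh$ and $\exp$, we have $-Q_b(s)\ge(b-s)/(s-a_+)$ on the right gap. Therefore
$$J_b(b)\ge\pi(b-a_+)/2\ell,\tag{7}$$
which tends to infinity with $b$.

As $b\downarrow a_+$, we have $-Q_b(s)\le C(b-s)/(s-a_+)$ on the right gap, so $J_b(b)\to0$. In (R), evenness gives $J_b(-r)\le J_b(b)\to0$. In (S), $J_b(-r)$ decreases to
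$$\frac1\ell\int_{-r}^0\sqrt{\frac{\zeta}{1-\zeta}}\,ds=\frac2\pi\arccos e^{-\pi r/2\ell}<1.\tag{8}$$
The intermediate value theorem gives the solution. Strict monotonicity gives uniqueness and continuity. ∎

From now on $b$ solves (5), and we drop the subscript $b$. Let $E$ be $\mathbb R$ with the two gaps removed. Note that $K\subset E\subset L$.

**Lemma 2.** *There is a bounded continuous function $U\ge0$ on $\overline\Omega$ that vanishes on $\partial\Omega$ and satisfies*
$$U(x)=1+J(b)-J(x)\quad(x\in\mathbb R),\qquad U(z)=\int_EG(z-s)\,m(s)\,ds,\quad m=\frac{\sqrt Q}{\pi\ell}.$$
*In particular, $U$ is superharmonic on $\Omega$ and harmonic off $E$.*

*Proof.* The map $\zeta$ sends $\Omega_+=\{0<\operatorname{Im}z<\ell\}$ onto the upper half-plane. A branch of $\arg Q(z)$ is the angle under which $\zeta(z)$ sees the image of the right gap, minus the corresponding angle for the left gap. This lies in $(-\pi,\pi)$, so $\sqrt Q$ is analytic on $\Omega_+$ with positive real part. Its boundary values are $i\sqrt{|Q|}$ on the right gap and $-i\sqrt{|Q|}$ on the left gap. They are nonnegative on the rest of $\partial\Omega_+$.

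Let $\Phi(z)=\ell^{-1}\int_0^z\sqrt Q$. The singularities at $a_\pm$ are integrable, so $\Phi$ is continuous on $\overline{\Omega_+}$. The boundary values show that $\operatorname{Im}\Phi=J$ on $\mathbb R$ and that $\operatorname{Im}\Phi$ is constant on $\mathbb R+i\ell$. Since $Q\to1$ uniformly as $\operatorname{Re}z\to+\infty$, this constant is $J(b)+1$.

Put $U=1+J(b)-\operatorname{Im}\Phi$ and extend it by $U(\bar z)=U(z)$. On $\Omega_+$ we have $\partial_yU=-\operatorname{Re}\sqrt Q/\ell\le0$, so $0\le U\le1+J(b)$. Across the real axis, $\partial_yU$ jumps by $-2\pi m\mathbf 1_E$.

By Green's formula, $-\Delta U/2\pi$ is therefore the measure $m\,ds$ on $E$. No atoms arise at $a_\pm$, because circles of radius $\delta$ about these points contribute $O(\sqrt\delta)$. The Riesz decomposition finishes the proof. ∎

Set $n=\frac\alpha2\log T$. By (5), $U=1/\alpha$ on $K$ and $U(-r)=2J(b)=2(1-\alpha)/\alpha$. Hence
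$$\begin{gathered}e^{-nU}=T^{-1/2}\text{ on }K,\qquad e^{-nU}=T^{-\alpha/2}\text{ on }E\setminus K,\qquad e^{-nU}\le T^{-\alpha/2}\text{ on }L,\\ \max_{[-r,r]}e^{-nU}=e^{-nU(-r)}=T^{\alpha-1}.\end{gathered}\tag{9}$$

*Proof of Proposition 1.* Continuity follows from Lemma 1. Since $J(-r)>0$, we have $J(b)<1$ and $\alpha>1/2$.

For $A\le w<\operatorname{arsinh}(2\ell/|K|)$, apply (4) to $-U$ on $\mathcal O_w(K)$. This gives $U(-r)\ge(1-A/w)/\alpha$, that is, $\alpha\le1/2+A/2w$. If there is no such $w$, the stated upper bound is at least one. In particular, $\alpha\to1/2$ as $a\uparrow r$ in (R), and as $r/\ell\to0$ in (S).

Consider (R). If $b\le r$, then $J(-r)=J(b)=1/2$ and $\alpha=2/3$. If $b>r$, then $J(-r)<J(b)$ and $\alpha<2/3$. By monotonicity in $b$, the first case holds exactly when $J_r(r)\ge1/2$. By (6), $J_r(r)$ decreases strictly and continuously from $\infty$ to $0$ as $a$ runs through $(0,r)$. This defines $a_c$, and (7) gives $r-a_c\le\ell/\pi$.

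In (S), (8) shows that $J(b)=1-J(-r)\to0$ as $r/\ell\to\infty$. In both settings, continuity gives the stated range of values. ∎

## B From extrapolation to upper bounds

Let $\mathcal W(n_0)$ be the supremum of $|f(s)|$ over $|s|\le r$ and over all slices $f$ with
$$|f|\le T^{-1/2}\text{ on }K,\qquad|f|\le n_0^{-1/2}\text{ on }L\cap[-M',M'].\tag{10}$$

**Lemma 3.** *If $\ell>0$ and $n_0\ge1$, the expected regret of SurveyMaC is at most $Cn_0+(\log T)^C\,T\,\mathcal W(n_0)$ for large $T$.*

*Proof.* **Information gain.** For large $T$ we have $M'\ge r$, so all measurements lie in $Z$. Cover $Z$ by $O(\log^dT)$ balls of radius $\varrho=\min\{\ell,1\}/4$.

The kernel has the feature map $v\mapsto e^{i\omega\cdot v}\in L^2(\hat k)$. On each ball, its Taylor polynomial in $v$ of degree less than $j$ has error at most $(\varrho|\omega|)^j/j!\le2^{-j}e^{2\varrho|\omega|}$. Since $2\varrho<\ell$, this error has norm $O(2^{-j})$. Taking $j=\lceil\log_2T\rceil$, all features lie within $O(1/T)$ of one subspace of dimension $O(\log^{2d}T)$.

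Orthogonal projection onto this subspace splits a Gram matrix of $NT$ points into two positive semidefinite parts. The first has rank $O(\log^{2d}T)$ and trace at most $NT$. The second has trace $O(1/T)$. Thus $\gamma$ and $\beta$ are $O(\log^{2d+1}T)$.

**Measured points.** Let $s_t\le1$ be the largest value of $\sigma_{t-1}$ at the points measured in round $t$. List that point first within its round and apply the chain rule for $\log\det$. This gives $\frac12\sum_t\log(1+\sigma^{-2}s_t^2)\le\gamma$, and so
$$\sum_ts_t^2\le\Gamma:=\frac{2\gamma}{\log(1+\sigma^{-2})}.$$
Posterior variances never increase. Hence $\sigma_t^2\le\Gamma/n_0$ on $Z$ for all $t\ge n_0$.

**Covered points.** Let $t>n_0$, let $x$ be a post of $X_t$, and let $v\in D(x)$. Write $v=x+se$ with $|s|\le r$, $|e|=1$ and $e_1\ge0$. The points $x+Ke$ are safe and within reach, and $x+(L\cap[-M',M'])e\subset Z$.

Let $f$ attain (1) for $\sigma_{t-1}(v)$. Then $\|f\|_k\le1$ and $|f|\le\sigma_{t-1}$ everywhere. So $f/(1+\sqrt\Gamma+\sqrt Ts_t)$ gives a slice that satisfies (10), and
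$$\sigma_{t-1}(v)\le(1+\sqrt\Gamma+\sqrt T\,s_t)\,\mathcal W(n_0).\tag{11}$$

**Summation.** Posts outside $V_r$ cover nothing, so the maxima in the regret are attained in $\Sigma\cap V_r$. Coverage and marginal gains are linear and monotone in the density. On the event (2), optimism therefore gives
$$\operatorname{reg}(X_t;\rho)\le2\sqrt\beta\,F(X_t;\sigma_{t-1}).$$
For per-agent regret, we apply optimism to each marginal gain and add the results.

Now sum (11) over $t$, using $\sum_ts_t\le\sqrt{T\Gamma}$. The regret after the survey is at most $2\sqrt\beta(1+2\sqrt\Gamma)T\mathcal W(n_0)$. Each round costs at most $NB$, so the survey and the failure of (2) add $O(n_0)$. ∎

## C From extrapolation to lower bounds

Fix a cube centered at the origin that contains $V$, and fix $\varepsilon>0$ with $\varepsilon|v_j|\le1$ on that cube. Define
$$\varphi(v)=\prod_{j=1}^d\Big(\frac{\sin\varepsilon v_j}{\varepsilon v_j}\Big)^2,\qquad\chi(v)=\sin(\varepsilon v_2)\,\varphi(v).$$
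Both functions are square integrable and band-limited. Every such function lies in the RKHS.

**Lemma 4.** *Fix $\lambda>1$ and a compact interval $I\subset(-r,r)$ of positive length. There is $c>0$ with the following property. Let $h:\mathbb R\to[0,c]$ satisfy $h\le T^{-1/2}$ on $\lambda K$, and let $g(v)=h(v_1)\chi(v)$ satisfy $\|g\|_k\le c$. Then*
$$R_T^\star\ge c\min\Big\{T\min_Ih,\ \xi^{-2}\Big\},\qquad\xi=\sup\{h(v_1):v\in\Sigma\cap V_{2r+M}\}.$$

*Proof.* We build a density that holds all agents near the hyperplane $v_1=0$, where $g$ is hard to detect.

**Lining up the agents.** For $j=0,\dots,N$, let $o_j$ be the point of the $v_2$-axis with coordinate $5r(j-N/2)$. The balls of radius $2r$ about these points are disjoint and lie in $V$. Put
$$\bar\rho(v)=\sum_jw_j\max\{r-|v-o_j|,0\},$$
with $w_0=w_N=1$ and all other $w_j=2$.

A disk meets at most one bump, and covers all of it only when centered on it. So $\operatorname{reg}(X;\bar\rho)=0$ exactly when $N-1$ agents occupy $o_1,\dots,o_{N-1}$ and the remaining agent is at $o_0$ or $o_N$. For per-agent regret, the remaining agent must be agent $N$.

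Choose $\eta\in(0,r)$ such that $[-a-\eta,a+\eta]\cap L\subset\lambda K$ and $I\subset(-r+\eta,r-\eta)$. Call $X$ *aligned* if, for some zero-regret tuple, each post of $X$ is at distance less than $\eta$ from the corresponding post.

The regret of non-aligned tuples under $\bar\rho$ is bounded away from zero. On $(\Sigma\cap V_r)^N$ this follows from continuity and compactness. If some post lies outside $V_r$, moving it to an untouched bump gains a fixed amount.

**Moving into the RKHS.** Choose a real trigonometric polynomial $P$, even in $v_2$, such that $P\varphi$ is uniformly close to $\sqrt{\bar\rho}$ on the cube. Set
$$\rho_0=\theta(P^2\varphi^2+\theta'\varphi)$$
with $\theta,\theta'>0$ small. This function is band-limited and even in $v_2$.

The regret is positively homogeneous in the density, and $2N$-Lipschitz for the supremum norm on $V$. We can therefore arrange that $\|\rho_0\|_k\le B/2$ and that non-aligned tuples have regret at least $2c_1>0$ under $\rho_0$.

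Since $|g|\le c\varphi$, for small $c$ both $\rho_\pm=\rho_0\pm g$ are admissible densities. Under each of them, non-aligned tuples have regret at least $c_1$.

**No tuple suits both densities.** Let $x^+$ maximize $F(x;\rho_0)$ over safe posts with $|x-o_N|\le\eta$. Let $x^-$ be its image under $v_2\mapsto-v_2$.

Let $X$ be aligned, and let $x^i$ be its post near $o_0$ or $o_N$. The disks at $x^i$, $x^+$ and $x^-$ are disjoint from those of the other agents. Thus, for either notion of regret,
$$\operatorname{reg}(X;\rho_\pm)\ge F(x^\pm;\rho_\pm)-F(x^i;\rho_\pm).$$
Add these two inequalities. Since $\rho_0$ is even and $g$ is odd in $v_2$, we get
$$\operatorname{reg}(X;\rho_+)+\operatorname{reg}(X;\rho_-)\ge2F(x^+;g)\ge c_2\min_Ih.\tag{12}$$
The last step uses three facts: $h\ge0$, $\chi$ has a positive minimum on $D(x^+)$, and $D(x^+)\cap\{v_1\in I\}$ has positive volume. For small $c$, the resulting bound also holds for non-aligned $X$, where the left side is at least $2c_1$.

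**Testing.** Fix a policy. Let $\mathbb P_\pm$ be the laws of its history under $\rho_\pm$, and let $R$ be the larger of its two expected regrets.

In an aligned round every measurement has $v_1\in\lambda K$, so $|g|\le T^{-1/2}$ there. In any other round $|g|\le\xi$, and the expected number of such rounds is at most $R/c_1$. The chain rule gives
$$\operatorname{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{2N}{\sigma^2}\Big(1+\frac{\xi^2R}{c_1}\Big).$$
So either $R\ge\xi^{-2}$, or the divergence is bounded by a constant. In the second case, combine (12) with the Bretagnolle–Huber inequality $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12e^{-\operatorname{KL}}$ [9, Chapter 14]. Since regrets are nonnegative,
$$2R\ge\tfrac12e^{-\operatorname{KL}}\,c_2\,T\min_Ih.\qquad∎$$

## D Proof of Theorem 1

The proof has three steps.

1. We construct an analytic function whose size on the real line is about $e^{-nU}$ (Lemma 5).
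2. We insert it into Lemma 4 to obtain the lower bound.
3. We compare slices with $U$ and apply Lemma 3 to obtain the upper bound.

**Lemma 5.** *Let $0<\ell<\infty$ and $n\ge2$. There is an analytic function $\Pi_n$ on $\Omega$ with $|\Pi_n|\le1$ such that*
$$0\le\Pi_n\le(Cn)^{16}e^{-nU}\text{ on }\mathbb R,\qquad\Pi_n\ge c_{I'}\,e^{-nU}\text{ on each compact }I'\subset\mathbb R\setminus E.$$
*The constants are positive and independent of $n$.*

*Proof.* Let $d\nu=\frac n2m\,ds$ on $E$. Choose $x_j\in E$ with $\int_0^{x_j}d\nu=j$, where $j\in\mathbb Z$ in (R) and $j\ge0$ in (S). The *cells* $[x_j,x_{j+1}]$ cover $E$, and each has mass one. Put
$$\Pi_n(z)=\prod_j\tanh^2\frac{\pi(z-x_j)}{4\ell}.$$
Since $m\to1/\pi\ell$ at infinity in $E$, the points $|x_j|$ grow linearly and the product converges. Each factor has modulus less than one on $\Omega$. For real $x$ we have $\Pi_n(x)=\exp(-2\sum_jG(x-x_j))$. The function $G$ decreases with distance on $\mathbb R$, and $\int G(x-s)\,d\nu(s)=nU(x)/2$.

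On a cell that does not contain $x$, the integral of $G(x-\cdot)$ is at most its value at the endpoint nearer to $x$. Different cells give different endpoints. At most two cells contain $x$. On each of them, Jensen's inequality bounds the integral by
$$4\log\Big(1+\frac n2\int_E\big(e^{G(x-s)/4}-1\big)m(s)\,ds\Big)\le4\log(Cn).$$
This is uniform in $x$ by Hölder's inequality, since $e^{G/4}-1\in L^1\cap L^3$ and $m\in L^\infty+L^{3/2}$. Hence $\sum_jG(x-x_j)\ge nU(x)/2-8\log(Cn)$, which is the first claim.

Now let $x\notin E$, and set aside the nearest $x_j$ on each side of $x$. Every other term $G(x-x_j)$ is at most the integral over the cell adjacent to $x_j$ in the direction of $x$. These cells are distinct. Hence
$$\sum_jG(x-x_j)\le nU(x)/2+2G(\operatorname{dist}(x,E)),$$
which is the second claim. ∎

**Lower bound for $0<\ell<\infty$.** Fix $\delta>0$. The function $U$ is continuous and equals $U(-r)$ at $\max\{b_-,-r\}$. So there is a compact interval $I'\subset(\max\{b_-,-r\},a_-)$ of positive length on which $U\le U(-r)+\delta$. Choose $\lambda>1$ such that $I=\lambda I'\subset(-r,r)$. With $n=\frac\alpha2\log T$, let
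$$h(x)=(Cn)^{-16}\,\Pi_n(x/\lambda).$$
Lemma 5 and (9) give
$$h\le T^{-1/2}\text{ on }\lambda K,\qquad\xi\le T^{-\alpha/2},\qquad\min_Ih\ge T^{\alpha-1-\delta-o(1)}.$$

It remains to check the norm. The function $g$ is the product of $g_1(v_1)=h(v_1)(\sin\varepsilon v_1/\varepsilon v_1)^2$ and a fixed band-limited function of the other coordinates. The factor $g_1$ is analytic on $\lambda\Omega$, with $L^2$ norm $O(n^{-16})$ uniformly over horizontal lines. The Paley–Wiener theorem for a strip then gives
$$\int|\hat g_1(\omega_1)|^2e^{2\lambda\ell|\omega_1|}\,d\omega_1=O(n^{-32}).$$
We have $\hat k(\omega)\ge ce^{-2\lambda\ell|\omega|}$, and $|\omega|\le|\omega_1|+C$ on the support of $\hat g$. Therefore $\|g\|_k^2=C\int|\hat g|^2/\hat k\to0$. Also $\sup h\to0$.

Lemma 4 now gives $R_T^\star\ge T^{\alpha-\delta-o(1)}$, and $\delta$ was arbitrary.

**Upper bound for $0<\ell<\infty$.** Let $n_0=\lceil T^\alpha\rceil$ and let $f$ be a slice that satisfies (10). Fix $\lambda\in(0,1)$. By (3), $|f|\le C_\lambda$ on $\lambda\overline\Omega$ for some $C_\lambda\ge1$. The harmonic function
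$$H(z)=\frac{\operatorname{Re}\cosh(\pi z/2\ell)}{\cosh(\pi M'/2\ell)}$$
is nonnegative on $\Omega$, and at least one at real points with $|z|\ge M'$. Consider
$$u(z)=\log\frac{|f(z)|}{C_\lambda}+nU(z/\lambda)-nH(z).$$
It is subharmonic and bounded above on $\lambda(\Omega\setminus E)$, and upper semicontinuous on $\lambda\overline\Omega$. It is nonpositive on each part of the boundary:

- On $\lambda\partial\Omega$, the term $U(z/\lambda)$ vanishes.
- On $\lambda K\subset K$, this follows from (9) and (10).
- On $\lambda(E\setminus K)\subset L$, we have $U(z/\lambda)=1$, and either $\log|f|\le-n$ by (10) or $H\ge1$.

The maximum principle gives $u\le0$ on $\lambda\Omega$. On $[-r,r]$ we have $nH\le e^{-\pi(M'-r)/2\ell}\log T$. Moreover, $\min_{|s|\le r}U(s/\lambda)\to U(-r)$ as $\lambda\uparrow1$.

Let $T\to\infty$ and then $\lambda\uparrow1$. By (9) we obtain $\mathcal W(n_0)\le T^{\alpha-1+\epsilon_M+o(1)}$, where $\epsilon_\infty=0$. Lemma 3 completes this case.

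**The case $\ell=\infty$.** For any fixed $w>A$, slices are uniformly bounded on $\mathcal O_w(K)$. Then (4) gives $\mathcal W(n_0)\le C_wT^{-1/2+A/2w}$, and Lemma 3 gives regret $T^{1/2+o(1)}$. Lemma 4 with $h\equiv T^{-1/2}$ gives $R_T^\star\ge c\sqrt T$.

**The case $\ell=0$.** The lower bound above used the kernel only through a lower bound on $\hat k$. It therefore applies with any positive width $\ell'$ in place of $\ell$. Let $\ell'\downarrow0$ and use Proposition 1.

The upper bound is trivial in (S). In (R), spend $n_0=\lceil T^{2/3}\rceil$ rounds with the first agent posted at, and measuring at, independent uniform points $v_j\in V$. From its observations $y_j$, form
$$\hat F(X)=\frac1{n_0}\sum_jy_j\,\mathbf 1\Big\{v_j\in\bigcup\nolimits_iD(x^i)\Big\}.$$
This is an average of independent sub-Gaussian variables with mean $F(X;\rho)$. There are polynomially many tuples of at most $N$ points from a $1/T$-net of $V_r$. The expected maximum error over them is thus $O(\sqrt{\log T/n_0})$. Since $F$ is Lipschitz in the posts, committing to the joint or greedy maximizer of $\hat F$ on the net gives regret $O(T^{2/3}\sqrt{\log T})$. ∎

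## E Proof of Theorem 2

Write $\Lambda=\log T/\log\log T$. For the squared exponential kernel, (3) gives $\log|f(z)|\le C(1+|z|^2)$ for every slice $f$.

**Upper bound.** Let $n_0=\lceil\sqrt T\rceil$ and let $f$ satisfy (10). Put $w=\frac12\log\log T-\log\log\log T$. The ellipse $\mathcal O_w(K)$ lies in a disk about $0$ of radius $O(\sqrt{\log T}/\log\log T)=o(\sqrt\Lambda)$. We claim that on this disk
$$\log|f|\le\Big(\frac{\kappa-1}2+o(1)\Big)\log T.\tag{13}$$

If $M<\infty$, this follows from the growth bound.

If $M=\infty$, let $I_T=[0,\sqrt\Lambda]\subset L\cap[-M',M']$. Then $\log|f|\le-\frac14\log T$ on $I_T$, and $\log|f|\le C\Lambda$ on $\mathcal O_1(I_T)$. The disk lies in $\mathcal O_{w'}(I_T)$ for some $w'=o(1)$. So (4) gives (13).

Now apply (4) on $\mathcal O_w(K)$, with $u_0=-\frac12\log T$ and with $u_1$ from (13). On $[-r,r]\subset\mathcal O_A(K)$ we obtain
$$\log|f|\le-\tfrac12\log T+\Big(\frac\kappa2+o(1)\Big)\frac Aw\log T=-\tfrac12\log T+(\kappa A+o(1))\Lambda .$$
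Lemma 3 gives the upper bound.

**Lower bound.** Fix $\kappa'\in(0,\kappa)$ and $A'\in(0,A)$. Write $\lambda K=[x_0-\varrho,x_0+\varrho]$. Choose $\lambda>1$ close to one, and a compact interval $I\subset(-r,r)$ close to $-r$, so that $|x-x_0|/\varrho>\cosh A'$ on $I$.

Let $j=\lfloor\kappa'\Lambda/2\rfloor$, let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$, and set
$$h(x)=T^{-1/2}\,\mathsf C_j\!\left(\frac{\sin((x-x_0)/\sqrt j)}{\sin(\varrho/\sqrt j)}\right)^2.$$
For large $T$, the argument of $\mathsf C_j$ has modulus at most one on $\lambda K$, and at least $\cosh A'$ on $I$. Thus $h\le T^{-1/2}$ on $\lambda K$, and $\min_Ih\ge\frac14T^{-1/2}e^{2jA'}$.

Since $|\mathsf C_j(y)|\le\max\{1,2|y|\}^j$, we have
$$\sup_{\mathbb R}h\le T^{-1/2}(Cj)^j=T^{(\kappa'-1)/2+o(1)}\to0 .$$
The frequencies of $h$ are at most $2\sqrt j$, so $1/\hat k\le e^{O(j)}=T^{o(1)}$ on the support of $\hat g$. Hence $\|g\|_k\le T^{o(1)}\|\chi\|_2\sup h\to0$, and Lemma 4 applies.

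If $M=\infty$, then $\xi^{-2}\ge T^{1-\kappa'-o(1)}$, and $1-\kappa'>1/2$. If $M<\infty$, the argument of $\mathsf C_j$ is bounded on the relevant range, so $\xi\le T^{-1/2}e^{O(j)}$ and $\xi^{-2}\ge T^{1-o(1)}$. In both cases $\xi^{-2}$ exceeds $\sqrt T\,e^{2jA'}$ for large $T$. Therefore
$$R_T^\star\ge\sqrt T\exp\big((\kappa'A'-o(1))\Lambda\big).$$
Letting $\kappa'\uparrow\kappa$ and $A'\uparrow A$ completes the proof. ∎
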